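\documentclass[3p,times,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\op}{o_{\mathrm{P}}(1)}
\newcommand{\Op}{O_{\mathrm{P}}(1)}
\newcommand{\convp}{\overset{\mathrm{P}}{\to}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{A short proof of the validity of modified Wilcoxon-Mann-Whitney tests\\ of stochastic dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beare and Clarke have shown that the one-sided Wilcoxon-Mann-Whitney statistic, bootstrapped over an estimated contact set, yields a consistent test of first-order stochastic dominance with exact limiting level on the boundary of the null. Their proof rests on convergence in distribution of the P-P process in $L^1[0,1]$, on the bootstrap theory for directionally differentiable maps, and on a theorem about convex functionals of Gaussian processes. We give a short proof that uses none of these. The P-P plot is expanded at one point at a time, and the expansion is integrated with the help of a total variation bound. The proof covers independent samples and matched pairs, and shows that the P-P curve need not be assumed absolutely continuous.
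\end{abstract}

\begin{keyword}
Bootstrap \sep Contact set \sep P-P plot \sep Stochastic dominance \sep Total variation
\JEL C12 \sep C14 \sep C15
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Economists who wish to rank two distributions without committing to a utility function commonly test for stochastic dominance. Early tests, such as those of \citet{M89} and \citet{BD03}, are calibrated to the case in which the two distributions coincide, and may be conservative elsewhere in the null. \citet{LSW10} reduced this conservatism by restricting the bootstrap statistic to an estimate of the contact set, where the two distribution functions agree. \citet{DH16} obtained a similar effect by recentering. \citet{FS19} later interpreted contact set estimation as the estimation of a Hadamard directional derivative, and their theory has become a standard way to justify it.

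\citet{BC26} applied these ideas to a rank statistic of \citet{ST96}, the one-sided Wilcoxon-Mann-Whitney (WMW) statistic. It measures the area by which the percentile-percentile (P-P) plot of two samples rises above the diagonal. Their main result, Proposition 3.2, says that the test based on an estimated contact set is consistent, and that its limiting rejection probability is the nominal level at each null configuration whose contact set has positive measure. At the other null configurations the limit is zero if the critical value is given a positive floor. Their Proposition 3.1 is a companion result for the standard bootstrap. The proofs, which are the only ones we know, begin with the theorem of \citet{BK26} that the normalized P-P plot and its bootstrap version converge in distribution in $L^1[0,1]$ when the population P-P curve is absolutely continuous. They then apply the theory of \citet{FS19}, and a theorem of \citet{DLS98} on convex functionals of Gaussian processes.

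This article proves both propositions directly from Donsker's theorem and its bootstrap version, which are also where \citet{BK26} start. Two observations make the proof short. The first is that, under the null, the test statistic and the modified bootstrap statistic involve only points at which the gap between the diagonal and the P-P curve is small. The gap truncated at a small height has small total variation, and this allows a pointwise expansion of the P-P plot to be integrated. The second is that the limiting Gaussian process has nonnegative covariances on the contact set, however the matched pairs are dependent. The limit of the statistic is therefore, conditionally, an increasing function of a single normal variable, and the required continuity of its distribution follows. Neither observation involves absolute continuity, so that assumption can be dropped.

We define the statistic in Section~\ref{sec:WMW}, and in Section~\ref{sec:bootstrap} we define the critical values and state the two propositions. Section~\ref{sec:relation} compares our argument with the earlier one and identifies what we have borrowed. Some remarks on scope are made in Section~\ref{sec:final}. The complete proofs are in Section~\ref{sec:proofs}.

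\section{The one-sided WMW statistic}
\label{sec:WMW}

\subsection{Distributions and sampling frameworks}

We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$, and denote by $I$ the identity map on $[0,1]$ and by $\|\cdot\|_1$ the norm of $L^1[0,1]$. For $j=1,2$ let $F_j$ be a cumulative distribution function (cdf) on $\mathbb R$, with quantile function $Q_j(u)=\inf\{x:F_j(x)\geq u\}$. The P-P curve is $R=F_1\circ Q_2$ on $(0,1)$, extended to $[0,1]$ by one-sided limits. Being nondecreasing, $R$ has a finite derivative $r\geq0$ almost everywhere (a.e.), and $\|r\|_1\leq1$. No further smoothness is assumed.

The data are $X_1^j,\dots,X_{n_j}^j$ for $j=1,2$. Here $n_2=n$, the size $n_1$ depends on $n$, and limits are taken as $n\to\infty$.

\begin{assumption}\label{ass:data}
Sample $j$ consists of independent and identically distributed (iid) draws from $F_j$, and one of the following holds.
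\begin{enumerate}[label=\upshape(\roman*)]
\item (\emph{Independent sampling.}) The two samples are independent, and $n_2/(n_1+n_2)\to\lambda\in(0,1)$.
\item (\emph{Matched pairs.}) The pairs $(X_i^1,X_i^2)$ are iid and $n_1=n$. In this case we put $\lambda=1/2$.
\end{enumerate}
\end{assumption}

In case (i) let $C(u,v)=uv$, and in case (ii) let $C$ be a copula for $(X_i^1,X_i^2)$. Put $T_n=n_1n_2/(n_1+n_2)$, so that $T_n\to\infty$ and $T_n\leq n$.

\subsection{Hypotheses and test statistic}

The null hypothesis $\mathrm H_0$ is that $R\leq I$ everywhere, and the alternative $\mathrm H_1$ is its negation. The contact set is
\[
B_0=\{u\in(0,1):R(u)=u\}.
\]
If $F_2(x)<u<1$ then $F_1(x)\leq R(u)$, so $\mathrm H_0$ implies the dominance relation $F_1\leq F_2$. The converse holds when the distributions share no atom, because $F_2(Q_2(u)-)\leq u$ and one of the two cdfs is continuous at $Q_2(u)$.

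Let $\hat F_j$ be the empirical cdf of sample $j$ and $\hat Q_2$ the quantile function of $\hat F_2$. The P-P plot is $\hat R=\hat F_1\circ\hat Q_2$. With $\bar u=\lceil nu\rceil/n$, the one-sided WMW statistic is
\begin{equation}\label{eq:S}
\hat S=T_n^{1/2}\int_0^1(\hat R(u)-\bar u)^+\dd u.
\end{equation}

\section{Bootstrap procedures}
\label{sec:bootstrap}

\subsection{Construction of critical values}

Resample with replacement, from each sample separately under independent sampling and from the pairs under matched pairs. Let $\hat R^\ast$ be the P-P plot of the resampled data, and let $\Prob^\ast$ denote probability over the resampling with the data held fixed. For $i=1,\dots,n$ define $\hat V_i=i/n-\hat C(i/n,i/n)$, where $\hat C(u,v)=uv$ under independent sampling and
\[
\hat C(u,v)=\frac1n\sum_{k=1}^n\ind\bigl(\hat F_1(X_k^1)\leq u,\ \hat F_2(X_k^2)\leq v\bigr)
\]
under matched pairs. In both cases $0\leq\hat V_i\leq1$. Given a tuning parameter $\tau_n>0$, the estimated contact set is
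\[
\hat B_0=\Bigl\{u\in(0,1):T_n^{1/2}(\hat R(u)-\bar u)>-\tau_n\hat V_{\lceil nu\rceil}^{1/2}\Bigr\}.
\]
The standard and modified bootstrap statistics are
\begin{equation}\label{eq:Sstar}
\hat S^\ast=T_n^{1/2}\int_0^1(\hat R^\ast(u)-\hat R(u))^+\dd u,\qquad
\tilde S^\ast=T_n^{1/2}\int_{\hat B_0}(\hat R^\ast(u)-\hat R(u))^+\dd u.
\end{equation}
Since $\hat R$, $\hat R^\ast$ and $\bar u$ are constant on each interval $((i-1)/n,i/n]$, the integrals in \eqref{eq:S} and \eqref{eq:Sstar} are exactly the sums in equations (3), (9) and (10) of \citet{BC26}. The critical values are
\[
\hat c_{1-\alpha}=\inf\{c:\Prob^\ast(\hat S^\ast\leq c)\geq1-\alpha\},\qquad
\tilde c_{1-\alpha}=\inf\{c:\Prob^\ast(\tilde S^\ast\leq c)\geq1-\alpha\},
\]
and they satisfy $0\leq\tilde c_{1-\alpha}\leq\hat c_{1-\alpha}$.

\subsection{Asymptotic properties}

Assumption~\ref{ass:data} and the next two assumptions correspond to Assumptions 2--4 of \citet{BC26}. We omit their Assumption 1, the absolute continuity of $R$.

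\begin{assumption}\label{ass:nondeg}
We have $R\not\equiv0$ and $R\not\equiv1$, and the set of $u\in\ran(F_1)\cap\ran(F_2)$ with $C(u,u)=u$ has measure zero.
\end{assumption}

\begin{assumption}\label{ass:tau}
The tuning parameter satisfies $\tau_n\to\infty$ and $\tau_n=o(T_n^{1/2})$.
\end{assumption}

The first proposition concerns the standard bootstrap. The second, which is the main result, concerns the modified bootstrap.

\begin{proposition}\label{prop:std}
Under Assumptions~\ref{ass:data} and \ref{ass:nondeg}, the following hold for each $\alpha\in(0,1/2)$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\Prob(\hat S>\hat c_{1-\alpha})\to\alpha$ when $R=I$.
\item $\limsup\Prob(\hat S>\hat c_{1-\alpha})\leq\alpha$ under $\mathrm H_0$.
\item $\Prob(\hat S>\hat c_{1-\alpha})\to1$ under $\mathrm H_1$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:mod}
Under Assumptions~\ref{ass:data}--\ref{ass:tau}, the following hold for each $\alpha\in(0,1/2)$.
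\begin{enumerate}[label=\upshape(\roman*)]
\item Under $\mathrm H_0$ with $B_0$ of positive measure, $\Prob(\hat S>\max\{\tilde c_{1-\alpha},\eta\})\to\alpha$ for $\eta=0$ and for all sufficiently small $\eta>0$.
\item Under $\mathrm H_0$ with $B_0$ of measure zero, $\Prob(\hat S>\max\{\tilde c_{1-\alpha},\eta\})\to0$ for all $\eta>0$.
\item Under $\mathrm H_1$, $\Prob(\hat S>\max\{\tilde c_{1-\alpha},\eta\})\to1$ for all $\eta\geq0$.
\end{enumerate}
\end{proposition}

Beare and Clarke state Proposition~\ref{prop:std}(i) under the condition $F_1=F_2$, which their proof uses in the form $R=I$. A common continuous cdf does give $R=I$. A common cdf with an atom gives $R(u)>u$ on an interval, so that part (iii) applies instead. This can occur with $R$ absolutely continuous, as in the example $R(u)=\max\{u,1/2\}$ of \citet{BK26}. We have therefore stated part (i) in terms of $R$.

\section{Relation to the Beare-Clarke proof}
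\label{sec:relation}

The earlier proof has three stages. In the first, \citet[Lemma 1 and Theorem 2]{BK26} prove that composition with an absolutely continuous function is Hadamard differentiable as a map into $L^1[0,1]$. They combine this with differentiability of the inverse map, the functional delta-method and its bootstrap version to obtain limits for $T_n^{1/2}(\hat R-R)$ and $T_n^{1/2}(\hat R^\ast-\hat R)$. In the second stage, \citet[Lemmas 8.1--8.4]{BC26} compute the directional derivative of the area functional and verify the conditions of Theorem 3.2 in \citet{FS19}. This includes proving consistency of the empirical copula in the presence of ties.

Our Lemma~\ref{lem:approx} takes the place of both stages. It is a bounded convergence argument, and it needs only an upper bound on the empirical copula, for which ties cause no trouble. It does not contain the first stage in another form: the lemma holds whether or not $R$ is absolutely continuous, whereas the P-P process converges in distribution in $L^1[0,1]$ only if it is \citep[Theorem 1]{BK26}.

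In the third stage, \citet[Lemmas 8.5--8.7]{BC26} show that the limiting quantile functions are continuous and strictly increasing at $1-\alpha$, and deduce that the critical values converge. They use Theorem 11.1 of \citet{DLS98} and facts about the support of a Gaussian measure. We need only continuity of one limiting cdf and a bound on its mass at zero. Lemma~\ref{lem:cont} obtains both from the sign of the covariance kernel.

Several steps below are not ours. The representation \eqref{eq:rep} and the expansion in Lemma~\ref{lem:point} are familiar from work on P-P plots; see \citet{HT96} and \citet{BK26}. Lemma 3 of the latter article already shows that $T_n^{1/2}\|\hat R-R\|_1$ is bounded in probability for arbitrary $R$. From \citet{BC26} we take the idea of checking membership of $\hat B_0$ one point at a time, and the symmetry argument at the end of the proof of Proposition~\ref{prop:std}. Conditioning a Gaussian process on all directions but one is the simplest case of the stratification method of \citet{DLS98}. That a continuous limiting cdf suffices for a bootstrap test to hold its level is well known; see \citet{B84} and \citet{BuK19}. Contact sets of general distributions have also been studied, for Galton's rank statistic, by \citet{dBCM22}. What we add is the truncation of the gap $I-R$, the one-sided treatment of the empirical copula, and the use of nonnegative covariances.

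\section{Final remarks}
\label{sec:final}

The modified WMW test remains valid when the P-P curve has jumps or a singular part. Suppose, for example, that $F_2$ is continuous and that $F_1$ is obtained from it by imposing a floor at a median, as a minimum wage might. Then $R(u)=0$ for $u<1/2$ and $R(u)=u$ for $u>1/2$. The P-P process has no limit in $L^1[0,1]$, yet with independent samples Proposition~\ref{prop:mod}(i) gives a limiting rejection probability of exactly $\alpha$.

Like the results of \citet{BC26}, ours concern a fixed distribution of the data. We make no claim of uniformity over distributions, and do not address whether Proposition~\ref{prop:mod}(ii) has a counterpart with $\eta=0$.

\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:uniform} states the limit theorems we use and expands the P-P plot at a point. Section~\ref{sec:approx} integrates the expansion, and Section~\ref{sec:cont} treats the limiting distribution. The two propositions are deduced in Section~\ref{sec:reject}. We write $t=T_n^{1/2}$ and mostly suppress the index $n$. The symbols $o_{\mathrm P}$ and $O_{\mathrm P}$ refer to the joint distribution of the data and the resampling. Assumption~\ref{ass:data} is in force throughout.

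\subsection{Pointwise expansion of the P-P plot}
\label{sec:uniform}

We may take $X_i^j=Q_j(U_i^j)$, where the pairs $(U_i^1,U_i^2)$ are iid with cdf $C$, since this gives the data the correct distribution. Let $G_j$ and $G_j^\ast$ be the empirical cdfs of $U_1^j,\dots,U_{n_j}^j$ and of its resampled version. Let $q$ and $q^\ast$ be the quantile functions of $G_2$ and $G_2^\ast$. As $Q_j(u)\leq x$ is equivalent to $u\leq F_j(x)$, we have $\hat F_j=G_j\circ F_j$ and $\hat Q_2=Q_2\circ q$, and likewise after resampling. Hence
\begin{equation}\label{eq:rep}
\hat R=G_1\circ R\circ q,\qquad \hat R^\ast=G_1^\ast\circ R\circ q^\ast.
\end{equation}
Let $\delta$ be the largest of the uniform distances from $I$ to $G_1$, $G_2$, $G_1^\ast$ and $G_2^\ast$. The inequalities
\begin{equation}\label{eq:inverse}
G_2(q(u)-)\leq u\leq G_2(q(u))
\end{equation}
and their starred versions show that $q$ and $q^\ast$ are also uniformly within $\delta$ of $I$.

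Put $a_j=t(G_j-I)$ and $a_j^\ast=t(G_j^\ast-G_j)$, and regard $a=(a_1,a_2)$ and $a^\ast=(a_1^\ast,a_2^\ast)$ as pairs of c\`adl\`ag functions on $[0,1]$ with the uniform norm. Let $\mathcal B_1$ and $\mathcal B_2$ be jointly Gaussian Brownian bridges with continuous paths and $\Cov(\mathcal B_1(u),\mathcal B_2(v))=C(u,v)-uv$, and put
\[
A=(A_1,A_2)=\bigl(\lambda^{1/2}\mathcal B_1,(1-\lambda)^{1/2}\mathcal B_2\bigr).
\]
Donsker's theorem and its bootstrap version state that \emph{each of $a$ and $a^\ast$ converges in distribution to $A$, and $a^\ast$ also does so conditionally on the data, in probability}. See Theorem 19.5, Example 19.6 and Theorem 23.7 in \citet{V98}. They are applied to the indicators of the sets $\{(u_1,u_2):u_j\leq v\}$ under matched pairs, and to each sample separately under independent sampling. We use three routine consequences.
\begin{enumerate}[label=(D\arabic*)]
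\item $t\delta=\Op$.
\item If $b$ is one of $a_1,a_2,a_1^\ast,a_2^\ast$ and the random points $v_n\in[0,1]$ satisfy $v_n\convp v$, then $b(v_n)$ and $b(v_n-)$ both equal $b(v)+\op$.
\item Let $\Psi$ be a Lipschitz functional and let $\Prob(\Psi(A)=x)=0$. If $L=\Psi(a)+\op$ then $\Prob(L\leq x)\to\Prob(\Psi(A)\leq x)$. If $L^\ast=\Psi(a^\ast)+\op$ then $\Prob^\ast(L^\ast\leq x)\convp\Prob(\Psi(A)\leq x)$.
\end{enumerate}
Property (D2) holds because $A$ has continuous paths. Property (D3) combines continuous mapping with Slutsky's lemma. For its second half, note that $e=\op$ implies $\Prob^\ast(|e|>\epsilon)\convp0$ for each $\epsilon>0$, by Markov's inequality.

\begin{lemma}\label{lem:point}
At each $u\in(0,1)$ where $R$ is differentiable,
\begin{align*}
t(\hat R(u)-R(u))&=a_1(R(u))-r(u)a_2(u)+\op,\\
t(\hat R^\ast(u)-\hat R(u))&=a_1^\ast(R(u))-r(u)a_2^\ast(u)+\op.
\end{align*}
\end{lemma}

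\begin{proof}
By \eqref{eq:inverse} we have $a_2(q(u)-)\leq t(u-q(u))\leq a_2(q(u))$. Since $q(u)\convp u$, (D2) gives $t(q(u)-u)=-a_2(u)+\op$. By \eqref{eq:rep},
\[
t(\hat R(u)-R(u))=a_1(R(q(u)))+t\bigl(R(q(u))-R(u)\bigr).
\]
Apply (D2) to the first term and differentiability at $u$ to the second to get the first expansion. The same argument expands $t(\hat R^\ast(u)-R(u))$, with $t(G_j^\ast-I)=a_j+a_j^\ast$ in place of $a_j$. Subtraction gives the second expansion.
\end{proof}

\subsection{Approximation of the statistics under the null}
\label{sec:approx}

Define the Lipschitz functional $\Phi(h_1,h_2)=\int_{B_0}(h_1(u)-h_2(u))^+\dd u$. The next lemma is the main step.

\begin{lemma}\label{lem:approx}
Under $\mathrm H_0$ and Assumptions~\ref{ass:nondeg} and \ref{ass:tau},
\[
\hat S=\Phi(a)+\op\qquad\text{and}\qquad\tilde S^\ast=\Phi(a^\ast)+\op.
\]
If $R=I$ then also $\hat S^\ast=\Phi(a^\ast)+\op$.
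\end{lemma}

Two lemmas prepare for its proof. We write $\TV(f)$ for the total variation of $f$ on $[0,1]$.

\begin{lemma}\label{lem:TV}
Let $f:[0,1]\to[0,\infty)$ have finite total variation.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $p,p':(0,1)\to[0,1]$ are measurable and uniformly within $\delta$ of $I$, then $\|f\circ p-f\circ p'\|_1\leq2\delta\TV(f)$.
\item $\TV(f\wedge\epsilon)\to0$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w(x)$ be the variation of $f$ on $[0,1]\cap(-\infty,x]$. Then $|f(p(u))-f(p'(u))|\leq w(u+\delta)-w(u-\delta)$. The integral of this bound over $(0,1)$ is $\int_{1-\delta}^{1+\delta}w-\int_{-\delta}^{\delta}w\leq2\delta\TV(f)$.

(ii) Write $f=(f\wedge\epsilon)+(f-\epsilon)^+$. Both summands are nondecreasing functions of $f$, so their increments never have opposite signs. Their absolute increments therefore add along every partition, and $\TV(f)=\TV(f\wedge\epsilon)+\TV((f-\epsilon)^+)$. As $\epsilon\downarrow0$ we have $(f-\epsilon)^+\to f$ at the points of any fixed partition, so $\liminf\TV((f-\epsilon)^+)\geq\TV(f)$.
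\end{proof}

Each $u\in B_0$ equals $F_1(Q_2(u))$, so $B_0\subseteq\ran(F_1)$ and $Q_2$ is injective on $B_0$. For all but countably many $u\in B_0$, therefore, $F_2$ is continuous at $Q_2(u)$, in which case $u=F_2(Q_2(u))\in\ran(F_2)$. Thus Assumption~\ref{ass:nondeg} implies that
\begin{equation}\label{eq:nondeg}
C(u,u)<u\quad\text{for a.e.\ }u\in B_0.
\end{equation}

\begin{lemma}\label{lem:contact}
Under $\mathrm H_0$ and Assumptions~\ref{ass:nondeg} and \ref{ass:tau}, $\Prob(u\in\hat B_0)\to\ind(u\in B_0)$ for a.e.\ $u\in(0,1)$.
\end{lemma}

\begin{proof}
Let $R$ be differentiable at $u$. If $u\notin B_0$ then $\hat R(u)-\bar u\convp R(u)-u<0$ by Lemma~\ref{lem:point}, while $\tau_n/t\to0$ and $\hat V_{\lceil nu\rceil}\leq1$. Hence $\Prob(u\in\hat B_0)\to0$.

If $u\in B_0$ then $t(\hat R(u)-\bar u)=\Op$, by Lemma~\ref{lem:point} and because $0\leq t(\bar u-u)\leq n^{-1/2}$. As $\tau_n\to\infty$, it is enough to show that $\hat V_{\lceil nu\rceil}$ exceeds a positive constant with probability tending to one. Under independent sampling it converges to $u(1-u)$. Under matched pairs we may assume by \eqref{eq:nondeg} that $C(u,u)<u$, and then choose $v\in(u,1)$ with $C(v,v)<u$. We have $\hat F_j(X_k^j)\geq G_j(U_k^j)\geq U_k^j-\delta$. So on the event $\{\bar u+\delta\leq v\}$, whose probability tends to one,
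\[
\hat V_{\lceil nu\rceil}\geq u-\frac1n\sum_{k=1}^n\ind(U_k^1\leq v,\ U_k^2\leq v).
\]
The right-hand side converges in probability to $u-C(v,v)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
The differences $\hat S-\Phi(a)$ and $\tilde S^\ast-\Phi(a^\ast)$ are the integrals over $(0,1)$ of
\begin{align*}
Y_1(u)&=t(\hat R(u)-\bar u)^+-\ind(u\in B_0)\,(a_1(u)-a_2(u))^+,\\
Y_2(u)&=\ind(u\in\hat B_0)\,t(\hat R^\ast(u)-\hat R(u))^+-\ind(u\in B_0)\,(a_1^\ast(u)-a_2^\ast(u))^+.
\end{align*}
The gap $g=I-R$ is nonnegative and has finite total variation. It is minimized at each point of $B_0$, so $r=1$ a.e.\ on $B_0$. For a.e.\ $u\notin B_0$ we have $\hat R(u)<\bar u$ with probability tending to one. Lemmas~\ref{lem:point} and \ref{lem:contact} thus give $Y_k(u)\convp0$ for a.e.\ $u$ and $k=1,2$. By Fubini's theorem and bounded convergence,
\begin{equation}\label{eq:inmeasure}
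\mathrm E\int_0^1\bigl(|Y_k(u)|\wedge1\bigr)\dd u\to0.
\end{equation}

We now dominate $Y_k$. Since $G_1$, $G_1^\ast$, $q$ and $q^\ast$ are within $\delta$ of $I$, \eqref{eq:rep} gives
\begin{equation}\label{eq:gap}
|\hat R-I+g\circ q|\leq2\delta,\qquad|\hat R^\ast-I+g\circ q^\ast|\leq2\delta.
\end{equation}
In particular $\hat R(u)-\bar u\leq2\delta$. For $u\in\hat B_0$ we have $u-\hat R(u)<\tau_n/t$, and so $g(q(u))\leq\epsilon_n$, where $\epsilon_n=2\delta+\tau_n/t=\op$. Let $g_n=g\wedge\epsilon_n$. Then $g\circ q=g_n\circ q$ on $\hat B_0$, while $g\circ q^\ast\geq g_n\circ q^\ast$ everywhere. By \eqref{eq:gap},
\[
t(\hat R^\ast-\hat R)\leq4t\delta+D\quad\text{on }\hat B_0,\qquad\text{where }D=t\,|g_n\circ q-g_n\circ q^\ast|.
\]
Lemma~\ref{lem:TV} and (D1) show that $\|D\|_1\leq2t\delta\TV(g\wedge\epsilon_n)=\op$.

We also have $|a_1-a_2|\leq2t\delta$ and $|a_1^\ast-a_2^\ast|\leq4t\delta$. Each $Y_k$ is therefore a difference of two functions lying between zero and $4t\delta+D$. Considering the cases $|Y_k|\leq1$ and $|Y_k|>1$ separately, we obtain
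\[
|Y_k|\leq(1+4t\delta)\bigl(|Y_k|\wedge1\bigr)+D.
\]
Now (D1) and \eqref{eq:inmeasure} yield $\|Y_k\|_1=\op$, as required.

The only properties of $\hat B_0$ we have used are the conclusion of Lemma~\ref{lem:contact} and the bound $g\circ q\leq\epsilon_n$ on $\hat B_0$. If $R=I$ then the whole interval $(0,1)$ has both properties, which gives the assertion about $\hat S^\ast$.
\end{proof}

\subsection{Continuity of the limiting distribution}
\label{sec:cont}

\begin{lemma}\label{lem:cont}
Let Assumption~\ref{ass:nondeg} hold and let $B_0$ have positive measure. Then the cdf $J$ of $\Phi(A)$ is continuous on $(0,\infty)$, and $J(0)\leq1/2$.
\end{lemma}

\begin{proof}
Let $Z=A_1-A_2$. Since either $C(u,v)=uv$ or $\lambda=1/2$, the covariance kernel of $Z$ is in both frameworks
\[
K(u,v)=u\wedge v-\tfrac12\bigl(C(u,v)+C(v,u)\bigr).
\]
This kernel is continuous, and it is nonnegative because every copula is bounded by $u\wedge v$. Put
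\[
\xi=\int_{B_0}Z(v)\dd v,\qquad h(u)=\Cov(Z(u),\xi)=\int_{B_0}K(u,v)\dd v.
\]
For a.e.\ $u\in B_0$ we have $K(u,u)>0$, by \eqref{eq:nondeg}, and every neighborhood of $u$ meets $B_0$ in positive measure. Hence $h>0$ a.e.\ on $B_0$, and $\xi$ is a centered normal variable with variance $\sigma^2=\int_{B_0}h>0$. Since $\Phi(A)\geq\xi$, we get $J(0)\leq\Prob(\xi\leq0)=1/2$.

The process $Z^\circ=Z-\xi h/\sigma^2$ and the variable $\xi$ are jointly Gaussian and uncorrelated, hence independent, and
\[
\Phi(A)=\int_{B_0}\bigl(Z^\circ(u)+\xi h(u)/\sigma^2\bigr)^+\dd u.
\]
With $Z^\circ$ held fixed, this is a nondecreasing function of $\xi$ that is strictly increasing wherever it is positive. It takes a given value $x>0$ for at most one value of $\xi$. Therefore $\Prob(\Phi(A)=x)=0$.
\end{proof}

\subsection{Limiting rejection probabilities}
\label{sec:reject}

\begin{proof}[Proof of Proposition~\ref{prop:mod}]
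(i) Lemmas~\ref{lem:approx} and \ref{lem:cont} and (D3) show that $\Prob(\hat S\leq x)\to J(x)$ and $\Prob^\ast(\tilde S^\ast\leq x)\convp J(x)$ for every $x>0$. Let $0<\epsilon<\min\{\alpha,1/2-\alpha\}$. By Lemma~\ref{lem:cont} there are $0<x<y$ with $J(x)=1-\alpha-\epsilon$ and $J(y)=1-\alpha+\epsilon$. Then $x\leq\tilde c_{1-\alpha}\leq y$ with probability tending to one, so
\[
\Prob(\hat S>y)-o(1)\leq\Prob(\hat S>\tilde c_{1-\alpha})\leq\Prob(\hat S>x)+o(1).
\]
The outer terms converge to $\alpha-\epsilon$ and $\alpha+\epsilon$. As $\epsilon$ is arbitrary, $\Prob(\hat S>\tilde c_{1-\alpha})\to\alpha$. For any one such $x$ and all $\eta\in[0,x]$, we have $\max\{\tilde c_{1-\alpha},\eta\}=\tilde c_{1-\alpha}$ with probability tending to one, so the limit is unchanged.

(ii) Here $\Phi=0$, so $\hat S=\op$ by Lemma~\ref{lem:approx}.

(iii) By \eqref{eq:rep}, $\hat R$ and $\hat R^\ast$ are within $\delta$ of $R\circ q$ and $R\circ q^\ast$ respectively. Since $\TV(R)\leq1$, Lemma~\ref{lem:TV}(i) gives $\|\hat R-R\|_1\leq3\delta$ and $\|\hat R^\ast-\hat R\|_1\leq4\delta$. Consequently
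\[
\hat S\geq t\,\|(R-I)^+\|_1-3t\delta-t/n,\qquad \hat S^\ast\leq4t\delta=\Op.
\]
Under $\mathrm H_1$ some $u$ has $R(u)>u$, and by monotonicity $R>I$ on the interval $(u,R(u))$. Hence $\hat S\convp\infty$. Markov's inequality gives $\Prob(\hat c_{1-\alpha}>c)\leq\Prob(\hat S^\ast>c)/\alpha$ for every $c$, so $\tilde c_{1-\alpha}\leq\hat c_{1-\alpha}=\Op$. The assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:std}]
The statement does not involve $\tau_n$, so we may satisfy Assumption~\ref{ass:tau} by taking $\tau_n=T_n^{1/4}$. Part (iii) was established in the preceding proof. Part (i) is proved exactly as Proposition~\ref{prop:mod}(i), using the last assertion of Lemma~\ref{lem:approx}. If $B_0$ has positive measure, part (ii) follows from Proposition~\ref{prop:mod}(i) because $\hat c_{1-\alpha}\geq\tilde c_{1-\alpha}$.

Suppose finally that $\mathrm H_0$ holds and $B_0$ has measure zero. Then $\hat S=\op$, so we need only find $x>0$ with $\Prob(\hat c_{1-\alpha}\geq x)\to1$. Let $\psi(z)=z^+\wedge1$ and
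\[
\Psi(h_1,h_2)=\int_0^1\psi\bigl(h_1(R(u))-r(u)h_2(u)\bigr)\dd u.
\]
This functional is Lipschitz because $r$ is integrable. Lemma~\ref{lem:point} and bounded convergence, as in \eqref{eq:inmeasure}, give
\[
\hat S^\ast\geq\int_0^1\psi\bigl(t(\hat R^\ast(u)-\hat R(u))\bigr)\dd u=\Psi(a^\ast)+\op.
\]
By (D3), any $x>0$ with $\Prob(\Psi(A)=x)=0$ and $\Prob(\Psi(A)\leq x)<1-\alpha$ will serve. Such an $x$ exists if $\Prob(\Psi(A)=0)\leq1/2$.

To verify this, let $\mathcal R=A_1\circ R-rA_2$. Since $R$ is nondecreasing and $R\not\equiv0$, we have $0<R(u)<u$ on a set of positive measure. For $u$ in this set and $v=R(u)$,
\[
\Cov(\mathcal B_1(v),\mathcal B_2(u))\leq v(1-u)<\sqrt{v(1-v)\,u(1-u)}.
\]
As $r(u)\geq0$, the normal variable $\mathcal R(u)$ then has positive variance. Fubini's theorem gives $\Prob(\mathcal R=0\text{ a.e.})=0$. The events $\{\mathcal R\leq0\text{ a.e.}\}$ and $\{\mathcal R\geq0\text{ a.e.}\}$ thus have a null intersection, and by symmetry they are equally likely. The first is the event $\{\Psi(A)=0\}$, which therefore has probability at most $1/2$.
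\end{proof}

\end{document}
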